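\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\opt}{\mathit{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Spines of Random Satisfiability Problems: The Exact Jump for $k$-SAT and a Jump Without Resolution Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Istrate, Boettcher and Percus proved that the {\em spine} of random $k$-SAT, $k\geq 3$, and of many other random Boolean constraint satisfaction problems, is discontinuous. Their argument gives a small positive lower bound and leaves the size of the spine open. We determine this size for random $k$-SAT, for every $k\geq 3$ and every fixed density $c$ other than the satisfiability threshold. Above the threshold the fraction of literals in the spine converges to the largest root of $q=1-\exp(-kcq^{k-1}/2)$, and all but $o(n)$ of the clauses left by the pure literal rule lie in minimally unsatisfiable subformulas. For $k=3$ the fraction of variables in the spine jumps from $0$ to about $0.999997$.

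This follows from upper and lower bounds that hold for every Boolean model with random signs and no unit implicates, beyond the density at which a linear number of constraints must be violated. For $(2+p)$-SAT with $p\leq 2/5$ the bounds again coincide, and show that the spine jumps if and only if $p>1/4$. Above the threshold these formulas have resolution refutations of linear size, so a jump of the spine does not imply exponential resolution complexity.
\end{abstract}

{\bf MR Categories:} Primary 68Q87, Secondary 05C80, 82B27.

\section{Introduction}

Random 2-SAT and random 3-SAT both pass from satisfiable to unsatisfiable at a critical density, but they do so in different ways. Monasson et al.~\cite{monasson} proposed that this difference, measured by the continuity of an order parameter, is related to the cost of solving typical instances. Their test case was $(2+p)$-SAT, in which a fraction $p$ of the clauses have length three and the rest have length two.

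A convenient order parameter for rigorous work is the {\em spine} of Bollob\'as et al.~\cite{bbckw}. Up to a sign convention, it is the set of literals implied by some satisfiable subformula. For 2-SAT membership in the spine is a reachability question in a digraph, and \cite{bbckw} found its limiting size near the threshold, where it grows continuously from zero. Istrate, Boettcher and Percus~\cite{ibp} treated general Boolean constraints. They showed that a problem with a sharp threshold and no implicates of length one or two has both a discontinuous spine and exponential resolution complexity.

The second conclusion was taken much further by Molloy and Salavatipour~\cite{ms} and by Chan and Molloy~\cite{cm}. The location of the $k$-SAT transition is now understood as well. Carenini~\cite{carenini} proved that a limiting threshold exists, OpenAI~\cite{openai} and Panchenko~\cite{panchenko} proved that a linear number of clauses must be violated above it, and Achlioptas and Vorobyev~\cite{av} identified its value. To our knowledge, however, the size of the spine has not been determined for any $k\geq 3$. The lower bound of \cite{ibp} counts the variables of a single minimally unsatisfiable subformula, using the sparsity lemma of Chv\'atal and Szemer\'edi~\cite{cs}. For 3-SAT that lemma, with one clause per variable, gives a fraction $1/(2e^2c)$ of the variables, about $0.016$ at the threshold.

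There is a natural guess for the true size. A literal $x$ ought to be in the spine when it occurs in a clause whose other literals have their negations in the spine. This leads to the equation $q=1-\exp(-kcq^{k-1}/2)$, familiar from the analysis of the pure literal rule~\cite{bfu,molloy}.

The guess has two gaps. First, different spine literals are implied by different subformulas, whose union may be unsatisfiable. Second, for $k\geq 3$ the equation has several roots, and iterating it from a small positive value leads to $0$. A spine of linear size therefore does not grow by propagation alone. Local structure cannot settle the matter either: positive roots already exist at densities where the formula is satisfiable and the spine is negligible.

We close both gaps by studying the constraints that an optimal assignment violates. Our results are as follows.

\begin{enumerate}
\item For every Boolean model with random signs and no unit implicates, we bound the spine above and below in terms of an explicit finite-dimensional recursion (Theorem~\ref{main}). The bounds hold at each density above $c^*$, the density beyond which a linear number of constraints must be violated. They also cover tuples of literals implied by one common subformula.

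\item We give a checkable condition under which the two bounds coincide (Theorem~\ref{exact}).

\item For $k$-SAT, $k\geq3$, we obtain the limiting size of the spine, and of the union of all minimally unsatisfiable subformulas, at every density other than the threshold (Corollary~\ref{ksat}).

\item For $(2+p)$-SAT with $p\leq 2/5$ we show that the spine jumps exactly when $p>1/4$, although short resolution refutations exist above the threshold (Corollary~\ref{mixed}).
\end{enumerate}

Some remarks on scope are in order. We strengthen the part of the theorem of \cite{ibp} that concerns the spine, and we prove no new resolution lower bound. We allow implicates of length two, but we need random signs, as in the model $\mathrm{SAT}^{\mathrm{(neg)}}$ of \cite{ibp}. For the problems in items 3 and 4, $c^*$ is the satisfiability threshold; we do not claim this for every model. Finally, densities are fixed as $n\to\infty$. A {\em jump} means that the limiting size stays bounded away from zero as the density decreases to the threshold.

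\section{Preliminaries}

Fix $k\geq 2$. A {\em template} is a relation $C\subseteq\{0,1\}^k$. An {\em implicate} of $C$ is a non-tautological clause satisfied by every tuple in $C$. It is {\em prime} if no proper subclause is an implicate.

\begin{definition}
A {\em model} is a probability distribution $\nu$ on templates such that
\begin{enumerate}
\item[(M1)] $\nu$ is invariant under permuting coordinates and under negating any one coordinate;
\item[(M2)] no template in its support has an implicate of length $0$ or $1$;
\item[(M3)] some template in its support differs from $\{0,1\}^k$.
\end{enumerate}
The model is {\em self-dual} if every template in its support is closed under negating all coordinates at once.

A {\em random constraint} applies a template drawn from $\nu$ to a uniformly random list of $k$ distinct variables from $[n]=\{1,\ldots,n\}$. The formula $\Phi(n,c)$ is a multiset of $\mathrm{Poisson}(cn)$ independent random constraints.
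\end{definition}

A template may ignore some coordinates, so mixtures of arities are included. For example, $(2+p)$-SAT has $k=3$, and its template is a uniformly random 3-clause with probability $p$ and a uniformly random 2-clause otherwise. Not-all-equal $k$-SAT is a self-dual model.

\begin{definition}
A formula {\em forces} a tuple of literals if it is satisfiable and each of its solutions makes all these literals true. In a self-dual model we ask instead that each solution make them all true or all false. Let $\rho_r(\Phi)$ be the fraction of the $(2n)^r$ tuples of $r$ literals that are forced by some subformula of $\Phi$.
\end{definition}

In either case some solution makes all the literals true. When the model is not self-dual, $\rho_1$ is the density of the spine of \cite{bbckw}. As in \cite[Section 2]{ibp}, we then write $f_S$ for the fraction of variables $x$ such that $x$ or $\overline{x}$ is forced by a subformula. For $k$-SAT the constraint-based spine fraction $f_{S_C}$ of \cite{ibp} is the fraction of possible clauses that contradict a satisfiable subformula. It equals $\rho_k+O(1/n)$.

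\begin{definition}
Let $\opt(\Phi)$ be the least number of constraints of $\Phi$ violated by an assignment. Let $c^*$ be the infimum of the densities $c$ for which, for some $\eta>0$, we have $\opt(\Phi(n,c))\geq\eta n$ with high probability (w.h.p.).
\end{definition}

We use four earlier results. The first three are needed only for the corollaries. By monotonicity, the first two hold with either a fixed or a Poisson number of clauses.

\begin{enumerate}
\item[(R1)] For $k\geq3$ there is a constant $c_k$ such that random $k$-SAT is w.h.p.\ satisfiable for $c<c_k$, and for each $c>c_k$ there is $\eta>0$ with $\opt\geq\eta n$ w.h.p.\ (\cite[Theorem 1.1]{panchenko}, \cite[Theorem 1.1]{av}). Thus $c^*=c_k$. The value $c_3=4.26678\ldots$ from \cite{av} is used only for numerical illustration.
\item[(R2)] For $p\leq 2/5$ and $c<1/(1-p)$, random $(2+p)$-SAT is w.h.p.\ satisfiable~\cite{akkk}.
\item[(R3)] For small fixed $\epsilon>0$, a random 2-SAT formula with $(1+\epsilon)n$ distinct clauses is satisfiable with probability $\exp(-\Theta(\epsilon^3n))$ \cite[Theorem 1.1]{bbckw}.
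\item[(R4)] For fixed $M$ and $K$, an $M$-uniform hypergraph on $v$ vertices that contains no complete $M$-partite hypergraph with parts of size $K$ has $o(v^M)$ edges as $v\to\infty$ (Erd\H{o}s~\cite{erdos}).
\end{enumerate}

\section{How to predict the spine from a tree}

A {\em type} is a subset of $\{0,1\}$, to be thought of as the set of values to which a variable can be forced. Suppose that the arguments $x_2,\ldots,x_k$ of a template have types $T_2,\ldots,T_k$. Its {\em output} is the set of values $a$ for which it has a prime implicate
\begin{equation}\label{rule}
(x_1=a)\ \vee\ \bigvee_{i\in K}(x_i\neq b_i),\qquad K\subseteq\{2,\ldots,k\},\quad b_i\in T_i\mbox{ for all }i\in K.
\end{equation}
By (M2), $K$ is never empty.

For a probability law $\mu$ on types, let $F_c\mu$ be the law of the union of $\mathrm{Poisson}(kc)$ independent outputs. Each is computed from a template drawn from $\nu$ and independent types drawn from $\mu$. Put $\|\mu\|=\frac12\E_{T\sim\mu}|T|$, the probability that a uniformly random value belongs to a random type. The map $F_c$ is continuous. It is increasing in both $\mu$ and $c$ for the stochastic order given by inclusion. Write $\top$ for the largest law, concentrated on the type $\{0,1\}$.

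\begin{definition}
A law $\mu$ {\em survives at} $c$ if $\|F_c^j\mu\|$ does not tend to $0$ as $j\to\infty$. Define
\begin{align*}
\theta^+(c)&=\lim_{j\to\infty}\|F_c^j\top\|,\\
\theta^-(c)&=\inf\Big\{\limsup_{j\to\infty}\|F_c^j\mu\|\ :\ \mu\mbox{ survives at some }c'<c\Big\}.
\end{align*}
\end{definition}

For $k$-SAT, the strict inequality $c'<c$ is what will exclude the smaller positive root of the fixed point equation.

There is a constant $\lambda\geq 0$, depending only on the model, such that
\begin{equation}\label{linear}
\|F_c\mu\|=1-\exp\big(-kc\Pr[1\in\mbox{output}]\big)=c\lambda\|\mu\|+O(\|\mu\|^2).
\end{equation}
Indeed, two or more of the types $T_i$ are nonempty with probability $O(\|\mu\|^2)$. If only $T_i$ is nonempty, the output contains $1$ exactly when $(x_1=1)\vee(x_i\neq b)$ is an implicate for some $b\in T_i$. By (M2) this clause is an implicate for at most one value of $b$, and by (M1) the two values are equally likely.

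\begin{lemma}\label{dynamics}
Let $0<c'<c$ with $c'\lambda\neq1$, and let $\beta>0$ and $\theta<\theta^-(c)$. There are integers $R,R'$ such that every law $\mu$ with $\|F_{c'}^R\mu\|\geq\beta$ has $\|F_c^j\mu\|>\theta$ for some $j\leq R'$.
\end{lemma}

\begin{proof}
The open sets $O_j=\{\mu:\|F_c^j\mu\|>\theta\}$ cover all laws that survive at $c'$. By compactness it suffices to find $R$ such that they cover $K_R=\{\mu:\|F_{c'}^R\mu\|\geq\beta\}$.

If $c'\lambda>1$, then $F_{c'}$ keeps positive norms positive and increases small ones. Every law of positive norm survives, and we take $R=0$.

If $c'\lambda<1$, decrease $\beta$ so that $F_{c'}$ maps $\{\mu:\|\mu\|<\beta\}$ into itself. The compact sets $K_R$ are then decreasing, and all laws in their intersection survive. Hence some $K_R$ lies in $\bigcup_jO_j$.
\end{proof}

We next connect the recursion with formulas.

\begin{definition}
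A random {\em tree of height $R$ and density $c$} has a root variable at depth $0$. Variables at depth at most $R$ are {\em inner}. Each inner variable is the first argument, or {\em top}, of $\mathrm{Poisson}(kc)$ constraints with templates drawn from $\nu$. Their other arguments are new variables one level deeper. Variables at depth $R+1$ are {\em leaves}, and each has a uniformly random label in $[n]$. All choices are independent.

A {\em block} consists of $k$ independent trees and a {\em central constraint} on their roots, with template drawn from $\nu$. Its {\em size} is its total number of variables and constraints.
\end{definition}

A constraint that contains leaves is called a {\em port}. We record a port by its template and the labels of its leaves. A {\em signed port} is a pair $(x,a)$, where $x$ is a possible port and $a\in\{0,1\}$ is a value intended for its top. Let $Y$ be the set of all signed ports. Let $\pi$ be the distribution on $Y$ with template drawn from $\nu$ and with uniform labels and sign.

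A set $A\subseteq Y$ acts as a boundary condition. A port $x$ outputs $\{a:(x,a)\in A\}$, and the other constraints of a tree follow rule (\ref{rule}). The {\em $A$-type} of an inner variable is the union of the outputs of the tree constraints of which it is the top. Let $\mu_{A,c}$ be the law of the $A$-type at depth $R$. This law does not depend on $R$, and it increases with $c$. The $A$-type of the root has law $F_c^R\mu_{A,c}$.

To {\em graft} trees or blocks onto a formula $\Phi_0$, identify each leaf with its label, and identify the inner variables with distinct, uniformly random variables of $[n]$ that do not occur in $\Phi_0$. Call the result $\Phi^+$. The graft is {\em clean} if there are enough such variables and no two variables of the trees are identified with each other.

\begin{lemma}\label{graft}
Graft a fixed number of independent trees or blocks, of fixed height and density $c$, onto an independent $\Phi_0\sim\Phi(n,c)$. W.h.p.\ the graft is clean, and the following hold up to total variation distance $o(1)$.
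\begin{enumerate}
\item[(a)] For trees, $\Phi^+$ with its roots is distributed as $\Phi(n,c)$ with independent uniformly random variables.
\item[(b)] For blocks, $\Phi^+$ with its central constraints is distributed as $\Phi(n,c)$ with independent uniformly random members of it.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $I$ of variables absent from $\Phi_0$ satisfies $I/n\to e^{-kc}$ in probability, and the trees have size bounded in probability. So the graft is w.h.p.\ clean.

(a) Starting from random variables of $\Phi(n,c)$, reveal all constraints that contain a variable within distance $R$ of them. By the usual branching process approximation and (M1), the revealed part is within distance $o(1)$ of independent trees, embedded by a uniformly random injection. Condition on their shapes, and let $j$ be the number of inner variables. Given the embedding, the rest of the formula is $\Phi(n,c)$ conditioned on these $j$ variables being absent. Equivalently, we may first draw the rest from the law of $\Phi(n,c)$ weighted by $I(I-1)\cdots(I-j+1)$, and then choose the inner variables uniformly among the absent ones. Since $I/n$ is bounded and tends to a positive constant, the weighting changes the law by $o(1)$. Making the leaves independent costs another $o(1)$.

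(b) For fixed $L$, the laws of $\mathrm{Poisson}(cn)+L$ and $\mathrm{Poisson}(cn)$ are at distance $o(1)$. Hence adding $L$ random constraints to $\Phi(n,c)$ is, up to $o(1)$, the same as marking $L$ random members of it. Now apply (a) to the variables of the added constraints.
\end{proof}

The next two lemmas say that a value outside the type can be changed, while a value inside it can be derived from the boundary. We say that a change of assignment {\em breaks} a constraint if the constraint was satisfied before and is violated after.

\begin{lemma}\label{flip}
Let $\sigma$ be an assignment to a tree, and let $v$ be an inner variable whose $A$-type does not contain $\sigma(v)$. There is a set $W\ni v$ of inner variables in the subtree of $v$ such that flipping $W$ breaks no constraint of this subtree other than ports, and $(x,\sigma(u))\notin A$ for every port $x$ with top $u\in W$.
\end{lemma}

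\begin{proof}
At depth $R$ take $W=\{v\}$. Otherwise, consider a constraint with top $v$ that $\sigma$ satisfies. Let $K$ consist of its other arguments $u$ whose type contains $\sigma(u)$. Suppose that
$(v=\sigma(v))\vee\bigvee_{u\in K}(u\neq\sigma(u))$
were an implicate. A prime implicate contained in it would have to include the first literal, because $\sigma$ satisfies the constraint. This would put $\sigma(v)$ in the type of $v$.

So the constraint has a satisfying tuple that flips $v$ and flips nothing in $K$. Apply induction to each other variable that this tuple flips. Do this for all satisfied constraints with top $v$, and let $W$ consist of $v$ and all the sets obtained.
\end{proof}

For a tuple $\mathbf y$ of signed ports, let $P(\mathbf y)$ be the formula made of these ports, with the leaves replaced by their labels and a separate new top variable for each port. A formula $\Xi$ {\em realizes} $\mathbf y$ if $\Xi\cup P(\mathbf y)$ forces the tuple of literals saying that each top equals its sign.

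\begin{lemma}\label{derive}
In a clean graft of trees, let $v_1,\ldots,v_r$ be distinct roots and let $a_i$ belong to the $A$-type of $v_i$. There is a tuple $\mathbf y$ of distinct ports of these trees, signed so as to lie in $A$, with the following property. If a subformula of $\Phi_0$ realizes $\mathbf y$, then a subformula of $\Phi^+$ forces $(v_1=a_1,\ldots,v_r=a_r)$.
\end{lemma}

\begin{proof}
Give $v_i$ the target value $a_i$. At each variable with a target, select one constraint whose output contains the target. If it is not a port, choose an implicate (\ref{rule}) that shows this, and give the variables in $K$ the targets $b_i$. Let $\mathbf y$ list the selected ports, signed by their targets. Their tops are distinct.

Suppose that $\Xi\subseteq\Phi_0$ realizes $\mathbf y$, and add all selected constraints to $\Xi$. Start with a solution of $\Xi\cup P(\mathbf y)$ that meets the targets at depth $R$, and extend it upwards. Since (\ref{rule}) is prime, its constraint has a satisfying tuple with $x_i=b_i$ on $K$, and this tuple has $x_1=a$. The remaining arguments occur in no other constraint that we use. The new formula is therefore satisfiable.

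Every solution meets the targets at depth $R$, after complementing it if necessary in the self-dual case. The chosen implicates then give the targets at the roots.
\end{proof}

\section{The size of the spine of random CSP}

\begin{theorem}\label{main}
Consider any model, and let $c>c^*$ and $r\geq1$, with $r\geq2$ if the model is self-dual. Then $\top$ survives at some density below $c$, and for every $\epsilon>0$, w.h.p.
\[
\theta^-(c)^r-\epsilon\ \leq\ \rho_r(\Phi(n,c))\ \leq\ \theta^+(c)^r+\epsilon .
\]
\end{theorem}

The lower bound rests on the next statement, which answers the two objections raised in the introduction. Part (i) says that the members of a certain boundary condition can be used together. Part (ii) says that its influence persists to any prescribed height, with a constant $\beta$ that does not depend on the height.

\begin{proposition}\label{core}
Let $c^*<c'<c$. There is $\beta>0$ such that, for all fixed $R$, $d$ and $\epsilon>0$, w.h.p.\ $\Phi\sim\Phi(n,c)$ admits a set $A\subseteq Y$ with the following properties.
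\begin{enumerate}
\item[(i)] For each $j\leq d$, the tuples in $A^j$ that no subformula of $\Phi$ realizes have $\pi^j$-measure at most $\epsilon$.
\item[(ii)] $\|F_{c'}^R\mu_{A,c'}\|\geq\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}, assuming Proposition~\ref{core}]
Both bounds use the same experiment. Graft $wr$ trees of density $c$ onto $\Phi\sim\Phi(n,c)$. Give each root an independent uniform value, and group the resulting literals into $w$ tuples. Let $X$ be the fraction of these tuples that are forced by subformulas of $\Phi^+$. By Lemma~\ref{graft}(a) and Chebyshev's inequality, for each $\xi>0$,
\begin{equation}\label{sample}
\Pr\big[\,|X-\rho_r(\Phi^+)|>\xi\,\big]\leq\frac1{w\xi^2}+o(1).
\end{equation}
Moreover $\rho_r(\Phi^+)\geq\rho_r(\Phi)$, and by Lemma~\ref{graft} their expectations differ by $o(1)$. Hence $\rho_r(\Phi^+)-\rho_r(\Phi)\to0$ in probability.

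{\em Upper bound.} Use height $R$ and $A=Y$. Suppose that $\Xi\subseteq\Phi^+$ forces one of the tuples, and let $\sigma$ be a solution of $\Xi$ making its literals true. If one of the root values is outside its $Y$-type, apply Lemma~\ref{flip}. No port has its top in the resulting set $W$, so flipping $W$ gives a solution of $\Xi$ in which exactly one literal of the tuple is false. This is a contradiction; in the self-dual case we use $r\geq2$.

So a tuple can be forced only if all its values lie in their $Y$-types. These events are independent across the $w$ tuples, and each has probability at most $\|F_c^R\top\|^r$. The bound follows from (\ref{sample}) by taking $R$ large, $\xi$ small and then $w$ arbitrarily large.

{\em Lower bound.} Choose $c'\in(c^*,c)$ with $c'\lambda\neq1$, and take $\beta$ from Proposition~\ref{core}. By (ii) and monotonicity, $\|F_{c'}^R\top\|\geq\beta$ for all $R$, so $\top$ survives at $c'$.

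We may assume $\theta^-(c)>0$. Fix $0<\theta<\theta^-(c)$ and take $R,R'$ from Lemma~\ref{dynamics}. Given $\xi,\zeta>0$, choose $w\geq1/(\zeta\xi^2)$. Choose $d$ so that, for each $j\leq R'$, a collection of $wr$ trees of height $j$ has at most $d$ ports with probability at least $1-\zeta$. Apply Proposition~\ref{core} with $R$, $d$ and $\epsilon=\zeta4^{-d}$, obtaining a set $A=A(\Phi)$. Let $\mathcal G_j$ be the event that $A$ exists and $\|F_c^j\mu_{A,c}\|>\theta$. Since $\mu_{A,c}$ dominates $\mu_{A,c'}$, Lemma~\ref{dynamics} shows that w.h.p.\ $\mathcal G_j$ holds for some $j\leq R'$.

Fix $j\leq R'$ and run the experiment with height $j$. Given $\Phi\in\mathcal G_j$, each tuple independently has all its values in their $A$-types with probability greater than $\theta^r$. Except with probability $\zeta$, at least $(\theta^r-\xi)w$ tuples do so.

Given their number, the ports are independent. By (i), a fixed set of at most $d$ ports has a signing that lies in $A$ and is not realized with probability at most $2^d\epsilon$. If there are at most $d$ ports, the union bound over all sets gives $4^d\epsilon=\zeta$. By Lemma~\ref{derive}, therefore, $X\geq\theta^r-\xi$ on $\mathcal G_j$, except with probability $3\zeta+o(1)$. With (\ref{sample}) we obtain
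\[
\Pr\big[\mathcal G_j\mbox{ and }\rho_r(\Phi)<\theta^r-3\xi\big]\leq4\zeta+o(1).
\]
Sum over $j\leq R'$ and let $\zeta\to0$, noting that $R'$ does not depend on $\zeta$. Finally let $\xi\to0$ and $\theta\to\theta^-(c)$.
\end{proof}

The proof of Proposition~\ref{core} occupies the next three subsections. A constraint violated by an optimal assignment could be repaired within its block if the rest of the formula allowed it. Since the assignment is optimal, the rest of the formula must obstruct the repairs. We first show that it obstructs many of them simultaneously once a bounded number of variables are held fixed. We then replace the fixed variables by random constraints. Last, we collect the obstructions into one set $A$.

\subsection{Obstructions to repairing an optimal assignment}\label{obstructions}

\begin{definition}
Fix a formula $\Phi_0$ and an integer $s$. A list $U$ of variables in $[n]$ {\em pins} a tuple $\mathbf y$ of signed ports if there are
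\begin{itemize}
\item a subformula $\Xi\subseteq\Phi_0$ that omits at most $\opt(\Phi_0)+s$ constraints, and
\item a solution $\tau$ of $\Xi\cup P(\mathbf y)$,
\end{itemize}
such that every solution of $\Xi\cup P(\mathbf y)$ agreeing with $\tau$ on $U$ sets each top equal to its sign. The tuple is {\em $(s,\gamma)$-pinnable} if at least $\gamma n^s$ lists in $[n]^s$ pin it.
\end{definition}

If a list pins $\mathbf y$, then so does any list containing it.

Consider a clean graft $\Phi^+$ of blocks of total size at most $s$ onto $\Phi_0$. Let $\sigma$ be an optimal assignment for $\Phi^+$, and fix an integer $D$. We use the following terms.

\begin{itemize}
\item A block is {\em active} if its size is at most $D$ and $\sigma$ violates its central constraint.
\item A port is {\em live} if $\sigma$ satisfies it. We always sign a live port by the value that $\sigma$ gives its top.
\item A {\em repair} of an active block is a set $W$ of its inner variables such that flipping $W$ satisfies the central constraint and breaks only ports. The {\em trace} of $W$ is the set of live ports with top in $W$.
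\item A set of live ports is {\em locked} if each nonempty tuple of distinct members of it is pinned by the list of all leaves that do not belong to the ports of this tuple.
\item A set $A\subseteq Y$ {\em reaches} a block if one of its $k$ roots has a nonempty $A$-type.
\end{itemize}

Choose a satisfying tuple of the central constraint, and apply Lemma~\ref{flip} at each root that has to change. This shows:
\begin{equation}\label{avoid}
\mbox{an active block not reached by $A$ has a trace disjoint from $A$.}
\end{equation}
The empty set reaches no block. So an active block has at least one trace, and it has at most $2^D$.

\begin{lemma}\label{lock}
Take $M$ disjoint classes of $MD+1$ active blocks each, and choose a trace for every one of these blocks. Then there is a locked set of $M$ ports, one from the chosen traces of each class.
\end{lemma}

\begin{proof}
Let $\Xi$ consist of the constraints of $\Phi_0$ that $\sigma$ satisfies. It omits at most $\opt(\Phi^+)\leq\opt(\Phi_0)+s$ constraints.

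Call a set $Z$ of live ports {\em feasible} if some solution of $\Xi$ satisfies every live port when its top is read as follows: as its sign if the port is outside $Z$, and as the opposite value if it is in $Z$. Ports with a common top may read it differently. The empty set is feasible, as witnessed by $\sigma$.

For each class, list the ports of its chosen traces, one trace after another. Among the feasible sets that are unions of initial segments of the $M$ lists, choose a maximal one, $Z$, with witness $\tau$.

We claim that no list is contained in $Z$. Otherwise, define a new assignment. On the inner variables start from $\sigma$, and carry out a repair for each chosen trace contained in $Z$. On all other variables use $\tau$. The constraints of $\Xi$ involve no inner variables, so they remain satisfied. The only constraints that can be broken are ports of traces lying partly in $Z$ and partly outside it. There is at most one such trace per list, so at most $MD$ constraints are broken. At least $MD+1$ central constraints become satisfied. This contradicts the optimality of $\sigma$.

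Let $y_i$ be the first port of list $i$ outside $Z$, and let $\mathbf y$ be a nonempty tuple of distinct $y_i$. Then $\tau$, with the new tops set to their signs, satisfies $\Xi\cup P(\mathbf y)$. Suppose that another solution agrees with $\tau$ on all leaves outside $\mathbf y$, and gives the wrong value to the tops of a nonempty set $Z'$ of ports of $\mathbf y$. It then witnesses that $Z\cup Z'$ is feasible, contrary to maximality. So $\{y_1,\ldots,y_M\}$ is locked.
\end{proof}

\subsection{Replacing fixed variables by random constraints}

The use of complete multipartite hypergraphs to simulate fixed variables by random clauses goes back to Friedgut~\cite{friedgut}. Here we also need the added constraints to preserve a given solution.

\begin{lemma}\label{unpin}
Fix $c'>c^*$, $\delta>0$, $s\geq1$ and $\gamma>0$. Let $\Phi_0\sim\Phi(n,c')$ and $\Psi\sim\Phi(n,\delta)$ be independent. Then the supremum, over all $(s,\gamma)$-pinnable tuples $\mathbf y$, of
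\[
\Pr[\mbox{no subformula of $\Phi_0\cup\Psi$ realizes $\mathbf y$}\mid\Phi_0]
\]
tends to $0$ in probability.
\end{lemma}

\begin{proof}
Let $Q$ be the set of assignments that violate at most $\opt(\Phi_0)+s$ constraints of $\Phi_0$. Fix $\zeta>0$.

{\em Step 1: $Q$ misses many short patterns.} We claim that for some constant $h$ and all large $n$, with probability at least $1-\zeta$, at least half of the lists in $[n]^h$ carry a pattern of values taken by no member of $Q$.

Add $L$ random constraints to $\Phi_0$, obtaining $\Phi_1$, and choose an optimal assignment by a rule depending only on $\Phi_1$. As in Lemma~\ref{graft}(b), the added constraints look like random members of $\Phi(n,c')$. Since $c'>c^*$, for large $L$ the assignment violates more than $s$ of them with probability at least $1-\zeta/3$. In that case $\opt(\Phi_1)>\opt(\Phi_0)+s$, so no member of $Q$ satisfies all the added constraints. Their $h=kL$ variables are w.h.p.\ distinct, so some pattern on these variables does satisfy them all. The expected fraction of lists with no missing pattern is thus at most $\zeta/2$, and Markov's inequality gives the claim. From now on fix such a $\Phi_0$.

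{\em Step 2: guards.} Let $U=(u_1,\ldots,u_s)$ pin $\mathbf y$, with witnesses $\Xi$ and $\tau$. Say that an assignment {\em flips} a variable if it differs from $\tau$ there. For $J\subseteq[h]$, let $E_J$ be the set of lists $(v_1,\ldots,v_h)$ for which no member of $Q$ flips every $v_j$ with $j\in J$ and no $v_j$ with $j\notin J$. By Step 1 we can fix $J$ so that $E_J$ has density at least $2^{-h-1}$.

Call a constraint satisfied by $\tau$ {\em critical} if flipping only its first variable violates it, and {\em anchoring} if flipping all its variables violates it. Let $\nu_0$ be the least positive probability of a template. By (M2) and (M3), some template contains a tuple but not one of its neighbors in the cube. Hence, by (M1), a random template on any given list of distinct variables is critical with probability at least $\nu_0$. Likewise, if the model is not self-dual, it is anchoring with probability at least $\nu_0$.

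A {\em guard} for $u\in U$ consists of constraints $G_1,\ldots,G_h$ of $\Psi$, with associated sets of variables $V_j$, such that $V_1\times\cdots\times V_h\subseteq E_J$ and the following hold.
\begin{itemize}
\item If $j\in J$, then $G_j$ is critical with first variable $u$, and $V_j$ is the set of its other variables.
\item If $j\notin J$ and the model is not self-dual, then $G_j$ is anchoring, and $V_j$ is the set of all its variables.
\item If $j\notin J$ and the model is self-dual, then $G_j$ is critical with first variable $u_1$, and $V_j$ is the set of its other variables.
\end{itemize}

Let $\tau'\in Q$ satisfy a guard for $u$. In the self-dual case assume also that $\tau'$ does not flip $u_1$. For each $j\notin J$, some variable of $V_j$ is not flipped. (In the self-dual case, flipping every variable but the first is the complement of flipping only the first.) If $\tau'$ flipped $u$, it would also flip a variable of $V_j$ for each $j\in J$. This contradicts the definition of $E_J$, so $\tau'$ does not flip $u$.

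Consequently, if every $u\in U$ has a guard, then $\Xi$ together with these guards realizes $\mathbf y$. Indeed, $\tau$ satisfies $\Xi$, the guards and $P(\mathbf y)$. Any other such solution restricts to a member of $Q$. After complementing it if necessary in the self-dual case, it agrees with $\tau$ on $U$, and so it sets the tops to their signs.

{\em Step 3: guards exist for some $U$.} Let $\mathbf y$ be $(s,\gamma)$-pinnable and fix $w$. Lists that repeat an entry or meet a given bounded set have density $O(1/n)$. For large $n$ we can therefore choose $w$ lists that pin $\mathbf y$ and have $ws$ distinct entries. Each comes with its own $\Xi$, $\tau$ and $J$.

Split $\Psi$ into independent copies $\Psi_1,\Psi_2$ of $\Phi(n,\delta/2)$. In each copy, the numbers of constraints with given first variables are independent $\mathrm{Poisson}(\delta/2)$ variables. For each list and each of its entries, take candidates for the $G_j$ from $\Psi_1$ if $j\in J$, and from $\Psi_2$ otherwise. When a first variable is prescribed, select the candidate by looking only at first variables. When none is prescribed, select it blindly; w.h.p.\ $\Psi_2$ has enough constraints for this. Never use a constraint twice.

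Up to total variation error $o(1)$, the $w$ attempts are independent, and the entries of the sets $V_j$ are independent and uniform in $[n]$. All candidates for one attempt exist with probability bounded away from zero. For each guard, $h$ applications of Jensen's inequality, one per coordinate, give
\[
\Pr[V_1\times\cdots\times V_h\subseteq E_J]\geq\big(2^{-h-1}\big)^{k^h}.
\]
Given the variables, the templates are suitable with probability at least $\nu_0^h$. So each attempt succeeds with probability at least some $\gamma'>0$ that depends only on $\nu,\delta,s,h$. All attempts fail with probability at most $(1-\gamma')^w+o(1)$, uniformly in $\mathbf y$. Since $w$ and $\zeta$ were arbitrary, the lemma follows.
\end{proof}

\subsection{Collecting the obstructions}

We need a simple form of the container method of Kleitman and Winston~\cite{kw}, Balogh, Morris and Samotij~\cite{bms}, and Saxton and Thomason~\cite{st}. We include its proof. Our later union bound over the containers described by a random sample is the one used in property testing by Blais and Seth~\cite{bs}.

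Let $\HH$ be a set of tuples over $Y$, of lengths between $1$ and $d$. A set $I\subseteq Y$ is {\em independent} if no tuple of $\HH$ has all its entries in $I$. A set $A\subseteq Y$ is {\em $\epsilon$-sparse} if $\pi^j(\HH\cap A^j)\leq\epsilon$ for all $j\leq d$.

\begin{lemma}\label{containers}
Let $b=b(d,\epsilon)=\lceil d^2/\epsilon\rceil+d$. One can assign to each word of length at most $b$ over $Y\cup\{\#\}$ an $\epsilon$-sparse set, its {\em container}, so that every independent set $I$ lies in the container of some word over $I\cup\{\#\}$.
\end{lemma}

\begin{proof}
Given $I$, start with $A=Y$ and $\HH_d=\HH\cap Y^d$. For $j=d,d-1,\ldots,2$ do the following. The {\em link} of $\mathbf y\in Y^{j-1}$ is $\{y:(\mathbf y,y)\in\HH_j\}$. Call $\mathbf y$ {\em heavy} if its link meets the current $A$ in measure greater than $\epsilon/d$. While there is a heavy $\mathbf y\in I^{j-1}$, write it down and delete its link from $A$. When there is none, write $\#$, and let $\HH_{j-1}$ consist of $\HH\cap Y^{j-1}$ and all tuples that are now heavy. At the end delete $\HH_1$ from $A$.

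By induction $I^j\cap\HH_j=\emptyset$ for all $j$, so no element of $I$ is ever deleted. Fewer than $d/\epsilon$ links are deleted, so the word has length at most $b$. The word determines $A$. For the final $A$ we have $\HH_1\cap A=\emptyset$ and
\[
\pi^j(\HH_j\cap A^j)\leq\pi^{j-1}(\HH_{j-1}\cap A^{j-1})+\epsilon/d\qquad(2\leq j\leq d).
\]
Hence $A$ is $\epsilon$-sparse. Assign the empty set to words that never arise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{core}]
Write $\Phi=\Phi_0\cup\Psi$, with independent $\Phi_0\sim\Phi(n,c')$ and $\Psi\sim\Phi(n,c-c')$. Choose $\eta\in(0,1)$ such that w.h.p.\ $\opt(\Phi_0)\geq2\eta|\Phi_0|$, and set
\[
\beta=\frac1{2k}\Big(\frac\eta8\Big)^2.
\]
All blocks below have height $R$ and density $c'$. Fix $\zeta>0$, and choose constants in the following order.
\begin{enumerate}
\item Let $b=b(d,\epsilon/2)$. Choose $D$ so that a block has size greater than $D$ with probability at most $\eta/2$.
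\item Choose $M>2b$ so large that $N=(2DM+2)^b$ satisfies
\begin{equation}\label{choiceM}
N(1-2^{-D})^{M/2}<1\qquad\mbox{and}\qquad N(8/\eta)^{2b}\,2^{-M}\leq\zeta.
\end{equation}
\item Choose $L$ large in terms of $\eta,\zeta,D,M$.
\item Choose $s$ so that $L$ blocks have total size at most $s$ with probability at least $1-\zeta$. Put $\gamma=\zeta(2s+1)^{-d}$.
\end{enumerate}

Let $\HH$ consist of the tuples of at most $d$ distinct signed ports that are not $(s,\gamma)$-pinnable. Take $(\epsilon/2)$-sparse containers for $\HH$ from Lemma~\ref{containers}. They depend on $\Phi_0$ alone. Call $\Phi_0$ {\em poor} if no container satisfies (ii). We will show that this has probability at most $5\zeta$ for large $n$.

Graft $L$ independent blocks onto $\Phi_0$. Choose an optimal assignment $\sigma$ by a rule depending only on $\Phi^+$, and use the terms of Section~\ref{obstructions}. Let $\mathcal E$ be the event that the graft is clean, the blocks have total size at most $s$, at least $\eta L$ blocks are active, and every locked set is independent.

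\medskip
{\em Claim 1. For large $n$, $\Pr[\mathcal E]\geq1-4\zeta$.}

By Lemma~\ref{graft}(b) and the law of large numbers, for large $L$ the following hold together with probability at least $1-\zeta$: at least $7\eta L/4$ central constraints are violated, and at most $3\eta L/4$ blocks have size greater than $D$. This gives $\eta L$ active blocks.

For the last condition, fix $\Phi_0$ and blocks of total size at most $s$, leaving the leaf labels random. There are at most $(2s+1)^d$ ways to choose a tuple of at most $d$ distinct ports and sign them. Fix one, and reveal the labels in these ports. The other labels are still independent and uniform, and can be padded to a uniform list in $[n]^s$. So if the tuple is in $\HH$, they pin it with probability less than $\gamma$. By the union bound, some locked set fails to be independent with probability at most $\zeta$. This proves Claim 1.

\medskip
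Call a set of $M$ blocks {\em covered} if each has size at most $D$, and the container of some word over their signed ports and $\#$ reaches at least $M/2$ of them. Here both signs are allowed for each port, so the notion does not involve $\sigma$. There are at most $N$ such words.

\medskip
{\em Claim 2. On $\mathcal E$, at least $(\eta/2)^M\binom LM$ sets of $M$ blocks are covered.}

Form an $M$-uniform hypergraph whose vertices are the pairs (active block, trace of that block). It has at most $2^DL$ vertices. A set of $M$ vertices with distinct blocks is an edge if no locked set consists of one port from each of the $M$ traces.

This hypergraph contains no complete $M$-partite hypergraph with parts of size $2^D(MD+1)$. Each part would involve at least $MD+1$ blocks, different parts would involve different blocks, and Lemma~\ref{lock} would give a contradiction. By (R4) the number of edges is $o(L^M)$ as $L\to\infty$, with a bound depending only on $D$, $M$ and $L$.

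On the other hand, every uncovered set of $M$ active blocks supports an edge. To see this, choose a trace of each block independently and uniformly. Each of the at most $N$ containers in question fails to reach more than $M/2$ of the blocks. By (\ref{avoid}), it meets all the chosen traces with probability at most $(1-2^{-D})^{M/2}$. By (\ref{choiceM}), there is a choice of traces such that none of these containers meets them all. A locked set with one port from each trace would be independent, and so would lie in one of these containers. Hence this choice is an edge.

At least $\binom{\lceil\eta L\rceil}{M}-o(L^M)$ sets are therefore covered. For large $L$ this proves Claim 2.

\medskip
{\em Claim 3. Given a poor $\Phi_0$, a fixed set of $M$ blocks is covered with probability at most $N2^M(\eta/8)^{M-2b}$.}

Specify a word by giving, for each letter other than $\#$, a block, the position of a port among its first $D$ ports, and a sign. There are at most $N$ specifications. Fix one and reveal the at most $b$ blocks that it mentions. If the named ports exist, this determines a container $A$, and the other blocks are independent of it. Since $\Phi_0$ is poor, a root has nonempty $A$-type with probability at most $2\beta$. So each remaining block is independently reached with probability at most $2k\beta=(\eta/8)^2$. At least $M/2-b$ of them must be reached, which proves Claim 3.

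\medskip
By Claims 2 and 3, Markov's inequality and (\ref{choiceM}),
\[
\Pr[\Phi_0\mbox{ is poor and }\mathcal E]\leq\frac{N2^M(\eta/8)^{M-2b}}{(\eta/2)^M}=N(8/\eta)^{2b}\,2^{-M}\leq\zeta.
\]
With Claim 1, $\Phi_0$ is poor with probability at most $5\zeta$.

If $\Phi_0$ is not poor, let $A$ be a container satisfying (ii). A tuple in $A^j$ that no subformula of $\Phi$ realizes belongs to $\HH$, or has a repeated entry, or is pinnable. Tuples of the first kind have measure at most $\epsilon/2$, and those of the second kind have measure $o(1)$. By Lemma~\ref{unpin} and Markov's inequality, the measure of the unrealized pinnable tuples tends to $0$ in probability. So (i) and (ii) hold with probability at least $1-5\zeta-o(1)$. Since $\zeta$ was arbitrary, the proof is complete.
\end{proof}

\subsection{When the two bounds meet}

Call a model {\em coherent} if, for each template in its support and each literal $\ell$, no variable occurs with both signs among the prime implicates containing $\ell$. Mark each of $x_2,\ldots,x_k$ independently with probability $q$. Let $g(q)$ be $k$ times the probability that a template drawn from $\nu$ has a prime implicate that contains the positive literal $x_1$ and has all its other variables marked. This is an increasing polynomial, positive on $(0,1]$. Put
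\[
\psi(q)=\frac{-\ln(1-q)}{g(q)},\qquad 0<q<1.
\]
We call $\psi$ {\em unimodal} if, for some $q_0\in[0,1)$, it is nonincreasing on $(0,q_0]$ and strictly increasing on $(q_0,1)$.

\begin{theorem}\label{exact}
Consider a coherent model with unimodal $\psi$. Let $c>c^*$ and $r\geq1$, with $r\geq2$ if the model is self-dual. Then $\rho_r(\Phi(n,c))\to q(c)^r$ in probability, where $q(c)>0$ is the largest root in $[0,1]$ of
\[
q=1-e^{-cg(q)}.
\]
Moreover, $q(c)\to0$ as $c\downarrow c^*$ if and only if $\psi$ is strictly increasing on $(0,1)$ and $c^*=\psi(0+)$.
\end{theorem}

\begin{proof}
By (M1), $F_c\mu$ does not change if we symmetrize $\mu$ under the exchange of $0$ and $1$. By coherence, whether an output contains $1$ depends on at most one value of each argument. That value lies in the symmetrized type with probability $\|\mu\|$. Hence $\|F_c\mu\|=f_c(\|\mu\|)$, where $f_c(q)=1-e^{-cg(q)}$. This function is increasing, so its orbits converge monotonically to fixed points. In particular $\theta^+(c)=q(c)$.

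Let $\mu$ survive at $c'<c$; such laws exist by Theorem~\ref{main}. Then $f_{c'}^j(\|\mu\|)$ tends to some $q'>0$ with $\psi(q')=c'$. Also $f_c^j(\|\mu\|)$ tends to some $q''\geq q'$ with $\psi(q'')=c>\psi(q')$. So $q''$ lies on the increasing branch of $\psi$, and $q''=q(c)$. Thus $\theta^-(c)=q(c)$, and Theorem~\ref{main} gives the limit. The last assertion holds because $q(c)$ is the inverse of the increasing branch.
\end{proof}

The function $q(c)$ is continuous for $c>c^*$, and $\rho_r$ is monotone in the formula. So the same limit holds for formulas with exactly $\lfloor cn\rfloor$ constraints.

For $k$-SAT we have $g(q)=\frac k2q^{k-1}$, and for not-all-equal $k$-SAT we have $g(q)=kq^{k-1}$. Both models are coherent. In both, $\psi$ is a multiple of $\sum_{j\geq1}q^{j-k+1}/j$, which is strictly convex and tends to infinity as $q\to1$. So Theorem~\ref{exact} applies to both. For $k$-SAT it gives the following description.

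\begin{cor}\label{ksat}
Consider random $k$-SAT with $k\geq3$. If $c<c_k$, then $f_S\to0$ in probability. If $c>c_k$, let $q$ be the largest root of $q=1-\exp(-kcq^{k-1}/2)$. Then, in probability:
\begin{enumerate}
\item $\rho_r\to q^r$ for every $r\geq1$, $\ f_S\to1-(1-q)^2$, and $f_{S_C}\to q^k$.
\item The fraction of clauses that lie in a minimally unsatisfiable subformula tends to $q^k$. These are all but $o(n)$ of the clauses left by repeated elimination of pure literals.
\end{enumerate}
\end{cor}

\begin{proof}
Let $c<c''<c_k$. A literal forced by a subformula is true in all solutions of the whole formula. If $\rho_1(\Phi(n,c))\geq\epsilon$, then w.h.p.\ one of the clauses added in passing to density $c''$ consists of negations of such literals. The formula then becomes unsatisfiable. By (R1) this has probability $o(1)$, so $f_S\leq2\rho_1\to0$.

Now let $c>c_k=c^*$.

1. The limits of $\rho_r$ and $f_{S_C}$ follow from Theorem~\ref{exact}. Let $f'$ be the fraction of variables both of whose literals are forced by subformulas. In a tree of height $R\geq1$, the events that the root's $Y$-type contains $0$ and that it contains $1$ depend on clauses with opposite signs at the root. They are independent by Poisson splitting. The upper bound argument of Theorem~\ref{main} therefore gives, w.h.p., $f'\leq q^2+o(1)$ and $f_S\leq2q-q^2+o(1)$. Since $f_S+f'=2\rho_1\to2q$, both bounds are attained.

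2. A clause $C$ lies in a minimally unsatisfiable subformula exactly when some subformula of the remaining clauses forces the negations of the literals of $C$. Add random clauses $C_1,C_2$ to $\Phi\sim\Phi(n,c)$. Let $B_i$ be the event that $C_i$ lies in a minimally unsatisfiable subformula of the result. It contains the event $B_i'$ that a subformula of $\Phi$ forces the negations of the literals of $C_i$. Adding one random clause changes the law of $\Phi$ by $o(1)$, so by part 1 both events have probability $q^k+o(1)$. Given $\Phi$, the events $B_1',B_2'$ are independent. Hence $\Pr[B_1\cap B_2]\to q^{2k}$.

As in Lemma~\ref{graft}(b), $C_1$ and $C_2$ look like random members of $\Phi(n,c)$. So the fraction in question has first and second moments tending to $q^k$ and $q^{2k}$, and it converges to $q^k$.

A minimally unsatisfiable formula has no pure literal, so its clauses are never eliminated. Conversely, suppose that the central clause of a cleanly grafted block is never eliminated. The negation of each of its literals occurs in another such clause, and so on down to the ports. Hence each root has in its $Y$-type the value that falsifies its literal. This has probability at most $\|F_c^R\top\|^k$. By Lemma~\ref{graft}(b), the expected fraction of clauses left is at most $q^k+o(1)$, and the last assertion follows.
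\end{proof}

For $k=3$, as $c\downarrow c_3$, the limits are $q\approx0.9983$, $\ 1-(1-q)^2\approx0.999997$ and $q^3\approx0.995$.

\section{Beyond $k$-SAT: comparing the jump of the spine with resolution complexity}

In \cite{ibp} a discontinuous spine and exponential resolution complexity are derived from a common cause, namely that all unsatisfiable subformulas are large. With a formula for the spine we can ask whether the two phenomena always occur together. They already separate in the interpolating problem of \cite{monasson}.

\begin{cor}\label{mixed}
Consider random $(2+p)$-SAT with $0\leq p\leq2/5$, and let $c_0=1/(1-p)$.
\begin{enumerate}
\item If $c<c_0$, then $f_S\to0$ in probability. If $c>c_0$, then $f_S\to1-(1-q(c))^2$ in probability, where $q(c)$ is the largest root of
\[
q=1-\exp\big(-c(1-p)q-\tfrac32cpq^2\big).
\]
\item As $c\downarrow c_0$, $q(c)$ tends to $0$ if $p\leq1/4$. If $p>1/4$, it tends to the unique positive solution of
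\begin{equation}\label{jump}
\frac12+\frac q3+\frac{q^2}4+\cdots=\frac{3p}{2(1-p)}.
\end{equation}
\item For every $c>c_0$, w.h.p.\ the formula has a resolution refutation of size $O(n)$.
\end{enumerate}
\end{cor}

\begin{proof}
By (R2), $c^*\geq c_0$. If $c>c_0$, then for some small $\epsilon>0$ the formula w.h.p.\ contains $m=\lceil(1+2\epsilon)n\rceil$ distinct random 2-clauses. Let $\eta<\epsilon$. By (R3), the probability that deleting some $\lfloor\eta n\rfloor$ of these $m$ clauses leaves a satisfiable formula is at most
\[
\binom m{\lfloor\eta n\rfloor}\exp(-\Omega(\epsilon^3n)).
\]
This tends to $0$ for small $\eta$ (compare \cite{cghs}). So $c^*=c_0$. In particular the 2-clauses are w.h.p.\ unsatisfiable. Resolving along two shortest implication paths, from some literal to its negation and back, proves part 3.

The model is coherent, with $g(q)=(1-p)q+\frac32pq^2$ and
\[
\psi(q)=\frac{1+q/2+q^2/3+\cdots}{(1-p)+\frac32pq}.
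\]
A strictly convex function divided by a positive affine function is strictly quasiconvex. Since also $\psi(q)\to\infty$ as $q\to1$, $\psi$ is unimodal. Theorem~\ref{exact} gives the limit of $\rho_1$ for $c>c_0$. The arguments for $f_S$ in Corollary~\ref{ksat}, both below and above the threshold, apply to any mixture of clauses. With (R2) in place of (R1), they give part 1.

Finally, $\psi(0+)=c_0$. For $q>0$, the sign of $\psi(q)-c_0$ is that of the left side of (\ref{jump}) minus its right side. The left side increases from $1/2$ to infinity, and the right side exceeds $1/2$ exactly when $p>1/4$. This proves part 2.
\end{proof}

At $p=2/5$, equation (\ref{jump}) gives $q\approx0.684$, so the spine jumps to about $90\%$ of the variables. Yet the threshold is exactly that of the 2-clauses alone, and so is the refutation.

This contradicts no theorem of \cite{ibp}. It shows that the informal association made there between a discontinuous spine and exponential resolution complexity is not an implication, when discontinuity is understood as a jump of the limiting size.

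\section{Discussion}

For random $k$-SAT above the threshold, the pure literal rule accounts for all but $o(n)$ of the literals missing from the spine. The global structure of the formula decides at which density the spine appears. Once it has appeared, its size is given by a local recursion. The example of $(2+p)$-SAT shows a consequence: longer clauses can make the spine large even when short clauses alone refute the formula.

Three questions remain. First, $\theta^-$ and $\theta^+$ can differ when the recursion has several stable nonzero fixed points, and Theorem~\ref{main} does not choose between them. Second, our proof needs a linear number of violated constraints and a linear number of added ones, so it says nothing about densities that tend to the threshold with $n$. Third, Lemma~\ref{unpin} relies on random signs. A version without them would be a step towards the spines of graph coloring and of the general models considered in \cite{ibp}.

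\end{document}
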